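# Primal Scaling with Moderate Steps Needs the Factor √n in the Iteration Count, but Not in the Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that his iteration bound for primal-scaling potential reduction is smallest when the potential parameter is $q=n+\sqrt n$. We ask whether an algorithm can do better by choosing $q$, the lower bound and the step length anew at each iteration, and whether it must do worse when $q$ is smaller.

Call a step $M$-moderate if it is at most $M$ times the Newton step, or if it multiplies no variable by more than $M$. Such steps may end arbitrarily near the boundary. For $2\le M\le c_0\sqrt n$, with $c_0$ an absolute constant, we construct a linear program and a central starting point from which every sequence of $M$-moderate projected gradient steps needs
$$\Omega\big(\min\{n,\ \sqrt{n/M}\,\ln(1/\varepsilon)\}\big)$$
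steps to reduce the objective error by the factor $\varepsilon$. No neighborhood of the central trajectory is imposed. Unrestricted line searches are not covered.

On the other hand, $O(\sqrt nL)$ iterations can be attained from a suitably bounded start with any fixed $q$ between $n$ and $n+\sqrt n$, if the potential is not required to decrease at every iteration. Freund's bound is $O(nL)$ for $q=n+1$, and he gives none for $q=n$. We also improve the bound for Gonzaga's algorithm with $q=n$ from $O(n^2L)$ to $O(nL)$, for a bounded feasible region and a known optimal value.

**Key Words:** Linear program, potential function, affine scaling, lower bound, interior method.

## 1. Introduction.

Karmarkar [8] solved linear programs in $O(nL)$ iterations by reducing a potential function with the aid of projective transformations. Gonzaga [6] showed that scaled steepest descent on
$$q\ln(c^Tx-z^*)-\sum_j\ln x_j$$
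is enough when the optimal value $z^*$ is known. His bound is $O(nL)$ for $q=n+\sqrt n$, but $O(n^2L)$ for Karmarkar's value $q=n$. Ye [16] and Freund [5] added dual updates and obtained $O(\sqrt nL)$ iterations. Freund also considered $q=n+n^t$ with $t\ge0$, and proved the bound $O(n^{\max\{t,1-t\}}L)$. The exponent is least at $t=1/2$.

That optimality statement compares upper bounds for fixed values of $q$. But once Freund's direction function has been computed, the projected gradient is available for every $q$ and every lower bound. All these gradients combine the affine scaling and centering directions (see Gonzaga [7]). It is natural to ask what the best use of the whole family can achieve.

The lower bounds that we know do not answer this question. Bertsimas and Luo [2] proved that $O(\sqrt nL)$ is tight for several specific potential reduction algorithms with line searches, and Powell [12] found polygons on which Karmarkar's algorithm is slow. Nesterov and Todd [11] treat steps that are short in the local norm. Deza, Nematollahi and Terlaky [3], Mut and Terlaky [10], and Allamigeon et al. [1] treat methods confined to a neighborhood of the central trajectory. Closest in spirit is the work of Todd and Ye [14], who obtained a bound of order $n^{1/3}$ for a broad class of long-step primal-dual methods.

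This paper has three results. In Section 3 we show that Gonzaga's algorithm, with or without a line search, needs only $O(nL)$ iterations at $q=n$ on a bounded feasible region.

In Section 4 we give an $O(\sqrt nL)$ iteration algorithm for small values of $q-n$, including zero. It uses Freund's primal direction and dual update, with new step lengths and control logic. It is a path-following method, and its potential need not decrease monotonically.

In Section 5 we prove the main result, a lower bound for all sequences of moderate steps. The parameters may be chosen with full knowledge of the problem and its solution. For constant $M$, the bound has the order $\sqrt n\ln(1/\varepsilon)$ of the upper bound as long as $\ln(1/\varepsilon)\le\sqrt n$. We also show that Freund's exponent $1-t$ is exact for $t\le1/2$ if steps are limited to a constant multiple of the Newton step.

The example borrows the use of repeated constraints from [3], and the use of polygons from [12] and from Deza, Terlaky and Zinchenko [4]. Its boundary approximates the square-root function, which Kaul and Végh [9] identified as the mechanism behind [1]. The new ingredient is an invariant that every moderate step preserves, and that takes the place of a neighborhood assumption.

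Section 6 discusses what remains open.

## 2. Notation, Assumptions, and Preliminaries.

We write $X=\mathrm{diag}(x)$, $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the componentwise product. The problem is

$$\text{LP:}\qquad \text{minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $A$ is $m\times n$ of rank $m$. Its bit size is $L$ and its optimal value is $z^*$. We assume that a strictly positive feasible point exists and that the optimal set is nonempty and bounded. To exclude trivial cases, $b\neq0$ and $c^Tx$ is not constant on the feasible region. A vector $s\ge0$ is dual feasible if $s\in c+\mathrm{range}(A^T)$.

At a feasible $x>0$, let $\Pi$ be the orthogonal projection onto the null space of $AX$. For real $\tau$ put
$$u=\Pi e,\qquad \bar c=\Pi Xc,\qquad d(\tau)=\tau\bar c-u,\qquad \sigma(\tau)=X^{-1}(e+d(\tau)).$$
This is Freund's direction function, written in terms of $\tau=q/\Delta$. By least squares,
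$$\|d(\tau)\|=\min\{\|X\sigma-e\|:\ \sigma\in\tau c+\mathrm{range}(A^T)\},\tag{2.1}$$
and $\sigma(\tau)$ attains the minimum. If $\tau>0$ and $\|d(\tau)\|\le1$, then $\sigma(\tau)/\tau$ is dual feasible. The point $x$ is *central* if $d(\tau)=0$ for some $\tau>0$.

For a lower bound $z\le z^*$ and a dual feasible $s>0$, the potential functions are
$$F(x)=q\ln(c^Tx-z)-\sum_j\ln x_j,\qquad G(x,s)=q\ln(x^Ts)-\sum_j\ln(x_js_j).$$
Let $\Delta$ denote the gap, $c^Tx-z$ or $x^Ts$ respectively. In both cases the scaled projected gradient is $d=d(q/\Delta)$. The step $x^+=X(e-\theta d)$ has *length* $\theta\|d\|$, and $\theta=1$ is the Newton step for the barrier function $\tau c^Tx-\sum_j\ln x_j$ with $\tau=q/\Delta$. A superscript $+$ refers to $x^+$. Since $(q/\Delta)\bar c=d+u$,
$$\Delta^+=\Delta\Big[1-\frac{\theta}{q}\big(\|d\|^2+e^Td\big)\Big].\tag{2.2}$$

**Definition 2.1.** A step from $x$ to $x^+>0$ is *$M$-moderate* if
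$$X^{-1}(x^+-x)=\theta u-\beta\bar c\qquad\text{with }\theta\ge0,\ \beta\ge0,\tag{2.3}$$
and at least one of the conditions $\theta\le M$ and $x^+\le Mx$ holds.

Every projected gradient step has the form (2.3), whatever $q>0$ and $z$ are. The following steps are all 2-moderate:

- the steps of length below one in [5] and [16];
- barrier steps obtained by backtracking from the Newton step, for any barrier parameter;
- affine scaling steps ($\theta=0$) of any feasible length.

## 3. The Primal Potential Function with q = n: O(nL) Iterations.

In this section the feasible region is bounded, $z=z^*$, and $q\ge n$. Let $x^*$ be an optimal solution. When $\|d\|$ is small, only a small decrease of $F$ is guaranteed. We show that the objective makes progress instead.

**Proposition 3.1.** If $\|d\|\le1$ and $\theta\ge1/2$, then $\Delta^+\le(1-3/(8q))\Delta$.

*Proof.* Let $\sigma=\sigma(q/\Delta)$ and $\xi=X^{-1}x^*$. From $(x-x^*)^T\sigma=q$ we get
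$$e^Td=q-n+\xi^T(e+d).$$
Boundedness implies that $x^*-x$ has a positive coordinate, so some $\xi_j>1$. Hence $e^Td\ge1-\|d\|$, and $\|d\|^2+e^Td\ge3/4$. Now use (2.2). ∎

Steps with $\|d\|>1$ may raise the objective. The next lemma shows that they cannot raise it back to a level at which the gradient was small.

**Lemma 3.1.** If $\|d\|\le1/2$ at $x$, and $x'>0$ is feasible with $c^Tx'\ge c^Tx$, then $F(x')\ge F(x)-1/4$.

*Proof.* Let $t=(c^Tx'-z^*)/\Delta\ge1$ and $\sigma=\sigma(q/\Delta)>0$. Then
$$\sigma^Tx'=qt+\sigma^Tx^*\le t\,\sigma^Tx=t(n+e^Td).$$
By the arithmetic-geometric mean inequality, $\sum_j\ln(x'_j\sigma_j)\le n\ln t+e^Td$. By Proposition A.1, $\sum_j\ln(x_j\sigma_j)\ge e^Td-1/4$. Therefore $F(x')-F(x)\ge(q-n)\ln t-1/4$. ∎

**Algorithm P** (Gonzaga [6]), with start $x^0>0$ and tolerance $\mu$.

*Step 1.* Stop if $c^Tx-z^*\le\mu$.

*Step 2.* Compute $d=d(q/\Delta)$ and $\bar\theta=1/(1+\|d\|)$.

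*Step 3.* Move to a point $X(e-\theta d)>0$ with $\theta\ge\bar\theta$ at which $F$ is no larger than at $X(e-\bar\theta d)$. Return to Step 1.

By Proposition A.2, an exact line search meets the conditions of Step 3.

**Theorem 3.1.** Suppose that $\|x\|_\infty\le R$ and $c^Tx-z^*\le D$ on the feasible region, with $D>\mu$. Put
$$K_1=11\big(F(x^0)-q\ln\mu+n\ln R\big).$$
Unless it stops at $x^0$, Algorithm P takes at most $2K_1+2+3q\ln(D/\mu)$ steps. In particular, if $n\le q\le2n$ and $F(x^0)\le O(nL)$, it solves LP in $O(nL)$ iterations.

*Proof.* Let $x^0,\dots,x^K$ all have gap above $\mu$. Call an iterate *flat* if $\|d\|\le1/2$. By Proposition A.2, every step decreases $F$. The decrease exceeds $1/11$ at a nonflat iterate, and exceeds $.3$ if $\|d\|>1$. As $F(x^K)\ge q\ln\mu-n\ln R$, at most $K_1$ of $x^0,\dots,x^{K-1}$ are nonflat.

The gap decreases from each flat iterate to the next flat iterate. If all the steps between them have $\|d\|\le1$, this follows from Proposition 3.1. Otherwise $F$ has dropped by more than $1/4$, and it follows from Lemma 3.1.

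By Proposition 3.1, there are therefore at most $3q\ln(D/\mu)$ indices $k<K$ with $x^k$ and $x^{k+1}$ both flat. Every other flat $x^k$ with $k<K$ is followed by a nonflat iterate, so there are at most $K_1+1$ of them. Thus $K\le2K_1+1+3q\ln(D/\mu)$. For the last claim, take $R$, $D$ and $1/\mu$ of size $2^{O(L)}$. ∎

## 4. An O(√n L) Iteration Algorithm for Small Values of q − n.

We now drop the assumptions that $z^*$ is known and that the feasible region is bounded. Let $\gamma>0$ be a sufficiently small absolute constant, and let
$$q=n+\rho,\qquad 0\le\rho\le\gamma\sqrt n.$$
For $\gamma\sqrt n\le\rho\le\sqrt n$ and large $n$, Theorem 5.1 of [5] already gives $O(\sqrt nL)$ iterations. Until Theorem 4.1, constants in $O(\cdot)$ do not depend on $\gamma$.

Put
$$f=\bar c/\|\bar c\|,\quad p=f^Te,\quad g=pf-u,\quad\delta=\|g\|,\quad\kappa=\|e-u\|^2/n,\quad\ell=\rho/\sqrt n+\gamma\kappa .$$
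Then $f^Tg=0$, $e^Tg=-\delta^2$, and
$$d(\tau)=(\tau\|\bar c\|-p)f+g,\qquad n=p^2+\delta^2+n\kappa.\tag{4.1}$$
So $\delta=\min_\tau\|d(\tau)\|$ measures centrality. Also
$$\|\bar c\|=\min\{\|Xs\|:s\in c+\mathrm{range}(A^T)\},\qquad \sqrt{n\kappa}=\min\{\|X^{-1}x'\|:Ax'=b\}.\tag{4.2}$$
Hence $0<\ell\le2\gamma$. A step of length $\alpha<1$ changes $\|\bar c\|$ and $\sqrt\ell$ by factors between $1-\alpha$ and $1/(1-\alpha)$.

Freund's dual update takes the largest $\tilde\tau$ with $\|d(\tilde\tau)\|\le\gamma$ and sets $s=\sigma(\tilde\tau)/\tilde\tau$. After this update, write the projected gradient of $G$ as
$$d=d(q/x^Ts)=\lambda f+g .$$
The useful component $\lambda$ may be tiny. We make $\delta$ smaller still by Newton steps, and then take a step of fixed length. Mixing step sizes in this way is a classical device for linear systems (Young [17]). The point here is that the damage done by the fixed-length step is also tiny when $\lambda$ is.

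**Lemma 4.1.** If $\delta\le\gamma/2$ and $\tilde\tau>0$, then $s>0$ is dual feasible, $x^Ts\le2n/\tilde\tau$, $\tilde\tau\|\bar c\|\le2\sqrt n$, and
$$\ell/5\le\lambda\le3(\ell+\delta^2).$$

*Proof.* Let $\tilde\lambda=\sqrt{\gamma^2-\delta^2}\in[.8\gamma,\gamma]$. Then $\tilde\tau\|\bar c\|=p+\tilde\lambda\in(0,2\sqrt n]$, and
$$N:=\tilde\tau\,x^Ts=n+\tilde\lambda p-\delta^2\in[.9n,\,1.1n].$$
By (4.1),
$$\lambda=\frac{q(p+\tilde\lambda)}{N}-p=\frac{(\rho+\delta^2)(p+\tilde\lambda)+\tilde\lambda n\kappa}{N}.$$
This gives the upper bound. If $\kappa\ge1/2$, then $\gamma\kappa\ge\ell/3$, and the last term gives the lower bound. If $\kappa<1/2$, then $p^2\ge n/2-\delta^2$ and $p>-\gamma$. So $p\ge\sqrt n/2$, and the lower bound holds again. ∎

**Lemma 4.2.** Under the same assumptions, let $x^+=X(e-\theta d)$, where $\theta>0$ and $\alpha=\theta\|d\|\le.1$.

(i) If $\theta=1$, then $\delta^+\le\|d\|^2$.

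(ii) $\delta^+\le3\alpha^2\sqrt\kappa+2(1+\theta)\delta$.

(iii) If $\chi:=|1-\theta|\delta+\alpha(\gamma+\alpha)\le\gamma/2$, then $\tilde\tau^+\ge\tilde\tau+(\theta\lambda-\chi)/\|\bar c\|$.

*Proof.* For real $t$, the vector $\sigma=X^{-1}(e+tf+g)$ is $\sigma(\tau)$ for $\tau=(p+t)/\|\bar c\|$, and
$$X^+\sigma=(e-\theta d)\circ(e+tf+g).$$
We use such vectors in (2.1) at $x^+$. Put $a=\theta\lambda\le\alpha$.

(i) With $t=\lambda$ we get $X^+\sigma=e-d\circ d$, as in Roos and Vial [13].

(ii) With $t=a$,
$$X^+\sigma=e-a^2f\circ f-\theta g\circ(e+af)+(e-\theta d)\circ g .$$
By (4.1), $\|f-(p/n)e\|^2=\kappa+\delta^2/n$. Hence $\|f\circ f-(p/n)^2e\|\le2(\sqrt\kappa+\delta)$. So the distance from $X^+\sigma$ to $(1-a^2p^2/n^2)e$ is at most
$$2\alpha^2(\sqrt\kappa+\delta)+(1+\alpha)(1+\theta)\delta.$$
Now divide $\sigma$ by $1-a^2p^2/n^2\ge.99$.

(iii) With $t=\tilde\lambda+a-\chi$,
$$X^+\sigma-e=(\tilde\lambda-\chi)f+(1-\theta)g-\theta d\circ(tf+g).$$
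Since $\|tf+g\|\le\gamma+\alpha$, this vector has norm at most $\tilde\lambda\le\gamma$. ∎

**Algorithm PD**, with feasible start $x^0>0$, $s^0>0$. It stops as soon as $x^Ts\le\mu$.

*Step 0. Approach the trajectory.* While $d=d(q/x^Ts)$ has norm above $\gamma^2$, step with $\theta=1/(1+\|d\|)$.

*Step 1. Update the dual variables.* Set $s=\sigma(\tilde\tau)/\tilde\tau$.

*Step 2. Compute the projected gradient* $d=d(q/x^Ts)=\lambda f+g$.

*Step 3. Take a primal step.* If $\delta>\lambda^{3/2}$, use $\theta=1$ (a *Newton step*). Otherwise use $\theta=\gamma/\|d\|$ (a *fixed-length step*). Return to Step 1.

**Lemma 4.3 (Runs of Newton Steps).** Suppose that Step 1 is entered with values $\delta_1,\ell_1,\bar c_1$, where
$$\delta_1\le\gamma^{5/4}\qquad\text{and}\qquad\tilde\tau\ge\tau_*+\gamma/(2\|\bar c_1\|)$$
for some $\tau_*>0$. Then, up to and including the iterate at which the next fixed-length step begins,
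$$\delta\le\delta_1\qquad\text{and}\qquad\tilde\tau\ge\tau_*+\gamma/(4\|\bar c_1\|).$$
If more than $j$ Newton steps precede that step, then $(5/4)^j<2\ln\ell_1/\ln\delta_1$.

*Proof.* We argue by induction along the run, so Lemmas 4.1 and 4.2 apply at each iterate. At a Newton step $\lambda<\delta^{2/3}$. Hence $\alpha\le2\delta^{2/3}$ and $\delta^+\le2\delta^{4/3}\le\delta^{5/4}$.

The lengths therefore sum to $O(\gamma^{5/6})$, so $\|\bar c\|$ and $\ell$ stay within a factor 2 of their first values. The numbers $\chi$ sum to $O(\gamma^{5/3})\le\gamma/8$. Lemma 4.2(iii) now gives the bound on $\tilde\tau$.

Finally, if another Newton step follows the first $j$, then
$$\delta_1^{(5/4)^j}\ge\delta>\lambda^{3/2}\ge(\ell_1/10)^{3/2}\ge\ell_1^2. \qquad∎$$

**Lemma 4.4 (Fixed-Length Steps).** A fixed-length step from a point with $\delta\le\gamma/2$ and $\tilde\tau>0$ gives
$$\delta^+\le\min\{\gamma^{5/4},\sqrt{\ell^+}\},\qquad\tilde\tau^+\ge\tilde\tau+\gamma/(2\|\bar c^+\|).$$

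*Proof.* Lemma 4.1 gives $\lambda=O(\gamma)$. Together with $\delta^2\le\lambda^3$, it then gives $\lambda\le4\ell\le8\gamma$. As $\theta\le\gamma/\lambda$,
$$(1+\theta)\delta\le(\lambda+\gamma)\sqrt\lambda\le18\gamma\sqrt\ell .$$
Also $\gamma^2\sqrt\kappa\le\gamma\sqrt\ell$. Lemma 4.2(ii) yields $\delta^+\le39\gamma\sqrt\ell$, which proves the first claim. For the second, $\chi=O(\gamma^{3/2})$ and $\theta\lambda\ge\gamma/\sqrt{1+\lambda}$. So $\theta\lambda-\chi\ge.9\gamma$, and Lemma 4.2(iii) applies. ∎

Let $\Delta_0=(x^0)^Ts^0>\mu$, let $\kappa_0$ be the value of $\kappa$ at $x^0$, and let
$$\Psi_0=n\ln(\Delta_0/n)-\sum_j\ln(x^0_js^0_j)\ge0.$$

**Theorem 4.1 (Complexity of Algorithm PD).** For $n\le q\le n+\gamma\sqrt n$, Algorithm PD is well defined and stops after
$$O\big(\Psi_0+\sqrt n\ln(2\Delta_0/\mu)+\ln\ln(3/\kappa_0)\big)$$
steps. If $\Psi_0=O(\sqrt nL)$ and the entries of $x^0,s^0$ are at most $2^{O(L)}$, it solves LP in $O(\sqrt nL)$ iterations.

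*Proof.* Each step in Step 0 reduces $G$ by at least $\gamma^4/4$, by Proposition A.2. Since $G\ge\rho\ln(x^Ts)+n\ln n$, the number of these steps is
$$K_0=O(1+\Psi_0+\rho\ln(\Delta_0/\mu)).$$
By (2.2), each multiplies the gap by at most $1+1/\sqrt n$. By (4.2), each divides $\kappa$ by at most 4. So Step 0 ends with gap $\Delta_1\le\Delta_0\exp(K_0/\sqrt n)$ and with $\ell\ge\gamma\kappa_04^{-K_0}$.

At that point $\|d(q/\Delta_1)\|\le\gamma^2$. By (4.1), Lemma 4.3 applies with $\tau_*=q/\Delta_1$. The first run of Newton steps thus has $O(1+K_0+\ln\ln(3/\kappa_0))$ steps.

After every fixed-length step, Lemma 4.4 lets us apply Lemma 4.3 with $\tau_*$ equal to the previous $\tilde\tau$ and with $\delta_1\le\sqrt{\ell_1}$. So at most seven Newton steps follow. Because $\tilde\tau\|\bar c\|\le2\sqrt n$, the number $\tilde\tau$ grows by at least the factor $1+\gamma/(9\sqrt n)$ from one fixed-length step to the next. It starts above $n/\Delta_1$, and the algorithm stops once it reaches $2n/\mu$. This proves the bound.

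For the last claim, (4.2) gives $n\kappa_0\ge\|b\|^2/(\|A\|\,\|x^0\|_\infty)^2$. ∎

**Remark 4.1.** Every step has length below one, so it is 2-moderate. If the feasible region is bounded, $u$ has a nonpositive coordinate. Then $\kappa_0\ge1/n$, and the last term of the bound can be dropped.

**Remark 4.2.** At $q=n$, the function $G$ attains its minimum at every central pair, so its value says nothing about the gap. Its projected gradients suffice nonetheless. Shaw and Goldfarb [15] obtained $O(\sqrt nL)$ iterations with Karmarkar's projective direction. Algorithm PD uses no projective transformation.

## 5. On the Optimality of √n for All Choices of the Parameters.

We will prove:

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. Whenever $2\le M\le c_0\sqrt n$, there is an instance of LP with $n$ variables, $m=n-2$, rational data and a bounded feasible region, and a central point $x^0$, such that every sequence of $M$-moderate steps with
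$$c^Tx^k-z^*\le\varepsilon\,(c^Tx^0-z^*),\qquad 0<\varepsilon<1,$$
has
$$k\ge c_0\min\big\{n,\ \sqrt{n/M}\,\ln(1/\varepsilon)\big\}.$$

**Corollary 5.1.** Fix $M\ge2$, let $n$ be large, and let $\exp(-\sqrt n)\le\varepsilon\le1/8$. Over bounded problems started at a central primal-dual pair, the worst-case number of $M$-moderate steps needed to reduce the duality gap by the factor $\varepsilon$ is $\Theta(\sqrt n\ln(1/\varepsilon))$. This holds when the parameters are free. It also holds when all primal steps must follow the projected gradient of $G$ for one given $q\in[n,n+\sqrt n]$.

*The example.* Let $W=\lfloor n/5\rfloor$ and $W'=n-2W-1$. Choose $h>0$, with $\exp(h)$ rational, such that
$$20000M\le Wh^2\le40000M.\tag{5.1}$$
If $c_0$ is small enough, then $W'\ge n/2$, $h\le.001$ and $h^2\sqrt n\le.01$. For $i=0,\dots,W-1$ let
$$a_i=\exp(-ih),\qquad T_i(y)=\tfrac12(a_i+y/a_i).$$
The line $T_i$ is tangent to $\sqrt y$ at $y=a_i^2$. The problem is
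$$\begin{aligned}\text{minimize }\ &y\\ \text{s.t. }\ &w\le T_i(y)\quad(i=0,\dots,W-1),\\ &w\ge0\ \ (W\text{ copies}),\qquad y\ge0\ \ (W'\text{ copies}),\qquad y\le1 .\end{aligned}$$
The vector $x$ of its $n$ slacks gives a problem in standard form with $z^*=0$.

At an interior point put
$$\eta=\sqrt y=\exp(-r),\qquad v_i=T_i(y)-w=\eta\cosh(r-ih)-w,\qquad S=\sum_i1/v_i .$$
Call the point *pressed* if
$$wS\ge10/h^2 .$$
We show that a pressed point lies close to the upper boundary, that a moderate step from it gains little, and that the new point is again pressed.

In Lemmas 5.1–5.3 the current point is pressed and has $r\le(W-2)h$. We fix an index $i$ that minimizes $v_i$, and write $v=v_i$. Then $|r-ih|\le h/2$ and $i\le W-2$.

**Lemma 5.1.** We have $v\le h^2\eta$, $S\le9/v$, and $|w/\eta-1|\le h^2$.

*Proof.* Choose $j$ with $jh\le r\le(j+1)h$. For $l\ge1$, convexity of $\cosh$ shows that $v_{j-l}-v_j$ and $v_{j+1+l}-v_{j+1}$, where defined, are at least $\eta(\cosh lh-1)\ge\eta l^2h^2/2$. Therefore
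$$S\le\frac2v+\frac4{h^2\eta}\sum_{l\ge1}\frac1{l^2}\le\frac2v+\frac7{h^2\eta}.$$
Since $w<\eta\cosh(h/2)\le\eta(1+h^2)$, a pressed point has $S\ge9/(h^2\eta)$. Hence $v\le h^2\eta$, and then $S\le9/v$. Finally, $w\ge\eta-v\ge\eta(1-h^2)$. ∎

Now consider an $M$-moderate step (2.3), and let $\omega=(w^+-w)/w$.

**Lemma 5.2.** We have $\omega\le.8\,\theta$, and
$$\sum_j\frac{v_j^+-v_j}{v_j^2}=\theta S-(\theta-\omega)\frac Ww.\tag{5.2}$$

*Proof.* Let $\zeta$ be the scaled direction in which $w$ increases and $y$ is fixed. Its entries are $1/w$ on the $W$ copies of $w$, $-1/v_j$ on the tangent constraints, and zero elsewhere. It lies in the null space of $AX$, so
$$\zeta^Tu=W/w-S,\qquad\zeta^T\bar c=0.$$
Taking the inner product of (2.3) with $\zeta$ gives (5.2).

The direction $X\bar c$ corresponds to a displacement $(y',w')$ with $y'=\|\bar c\|^2>0$. The equation $\zeta^T\bar c=0$ reads
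$$\Big(\frac W{w^2}+\sum_j\frac1{v_j^2}\Big)w'=y'\sum_j\frac1{2a_jv_j^2}.$$
So $w'>0$, and the term $-\beta\bar c$ in (2.3) does not increase $w$.

Now let $(y',w')$ correspond to $Xu$. We have $\|u\|\le\sqrt n$, and $u$ has at least $n/2$ entries equal to $y'/y$. Thus
$$|y'|\le\sqrt2\,\eta^2,\qquad|y'/(2a_i)-w'|\le\sqrt n\,v\le.01\eta .$$
As $a_i\ge\eta\exp(-h/2)$, we obtain $w'\le.72\eta\le.8w$. ∎

The coefficient $\beta$ does not appear in (5.2). This is why the choices of $q$ and of the lower bound play no part in what follows.

**Lemma 5.3.** The new point is pressed, and $y^+\ge y\exp(-40h)$.

*Proof.* Add $S$ to both sides of (5.2), and keep only the term $j=i$ on the left. Lemmas 5.1 and 5.2 give
$$0<\frac{v_i^+}{v^2}\le\frac{9(1+\theta)}v-\frac{.2\,\theta W}{w}.\tag{5.3}$$
If $\theta<1$, then $v_i^+\le18v$.

If $\theta\ge1$, positivity in (5.3) forces $v<90w/W$. Moreover $v_i^+\le18Mv$. This follows from (5.3) when $\theta\le M$, and from $x^+\le Mx$ otherwise. By (5.1),
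$$v_i^+\le1620Mw/W\le.081h^2w\qquad(\theta\ge1).\tag{5.4}$$

In both cases $v_i^+\le18h^2\eta$. Since $v_{i+1}^+>0$,
$$18h^2\eta\ge T_i(y^+)-T_{i+1}(y^+)=\frac{a_i-a_{i+1}}2\Big(1-\frac{y^+}{a_ia_{i+1}}\Big).$$
Here $a_i-a_{i+1}\ge.99h\eta$ and $a_ia_{i+1}\ge(1-2h)y$. Hence
$$y^+\ge(1-2h)(1-37h)y\ge(1-39h)y\ge y\exp(-40h).$$
Also $w^+=T_i(y^+)-v_i^+\ge\sqrt{y^+}-18h^2\eta$, which gives $\omega\ge-.05$.

It remains to show that the new point is pressed. If $\theta\ge1$, then (5.4) gives
$$w^+S^+\ge w^+/v_i^+\ge.95/(.081h^2)>10/h^2 .$$
Let $\theta<1$. By convexity of $1/t$ and (5.2),
$$S^+\ge S-\sum_j\frac{v_j^+-v_j}{v_j^2}=(1-\theta)S+(\theta-\omega)\frac Ww .$$
With $\nu=10/(h^2W)\le.001$, this yields
$$w^+S^+/W\ge(1+\omega)\big[(1-\theta)\nu+\theta-\omega\big].$$
If $\omega\ge0$, the right side is at least $\nu+\theta(.2-\nu)\ge\nu$. If $\omega<0$, it is at least
$$(1+\omega)(\nu-\omega)=\nu+|\omega|(1-\nu-|\omega|)\ge\nu. \qquad∎$$

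*Proof of Theorem 5.1.* Let $y^0=1/2$, and let $w^0$ minimize $-\sum_j\ln x_j$ on the line $y=1/2$. Then $w^0S=W$, so this point is pressed. It is central, with parameter
$$\tau=2W'-2+\sum_j\frac1{2a_jv_j}\ge n-2 .\tag{5.5}$$
We claim that for $k\le W/40$ the iterate $x^k$ is pressed and $y^k\ge\frac12\exp(-40hk)$. This inequality gives $r\le(Wh+\ln2)/2\le(W-2)h$, so Lemma 5.3 supplies the induction step.

If $y^k\le\varepsilon/2$, it follows that $k>W/40$ or $k\ge\ln(1/\varepsilon)/(40h)$. By (5.1), $h=O(\sqrt{M/n})$. ∎

*Proof of Corollary 5.1.* By (5.5), the initial duality gap in the example is $n/\tau\le2$. Every later duality gap is at least $y^k$. So the lower bound follows from Theorem 5.1, applied with $4\varepsilon$.

For $\rho=q-n\le\gamma\sqrt n$, the upper bound follows from Theorem 4.1 and Remark 4.1, with $\Psi_0=0$. For $\gamma\sqrt n\le\rho\le\sqrt n$, Freund's algorithm takes steps of length below one and reduces $G$ by at least $.02\rho^2/n$ per iteration [5, Proposition 5.1 and Lemma 5.4]. A total reduction of $\rho\ln(1/\varepsilon)$ suffices. ∎

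The fixed-length steps of Algorithm PD can be many times the Newton step. Our last result shows that this is necessary when $q-n$ is small.

**Proposition 5.1.** Let $n\ge100$, $0\le\rho\le\sqrt n$ and $1\le M\le\sqrt n/4$. Minimize $y$ subject to $y\le1$ and $n-1$ copies of $y\ge0$, starting from the central point $y=1/2$. Suppose that every step follows the projected gradient of $F$ for some $q\le n+\rho$ and some $z\le z^*$, with $0\le\theta\le M$. Then reaching $y\le\mu<1/4$ takes at least
$$\frac{n-1}{2M(\rho+2)}\,\ln\frac1{4\mu}$$
steps.

*Proof.* Put $t=y/(1-y)$ and $\tau=q/(y-z)\le(n+\rho)/y$. Then
$$\frac{y^+-y}y=\theta\,\frac{n-1-t-\tau y}{n-1+t^2}\ge-M\,\frac{\rho+1+t}{n-1+t^2}.$$
The right side is always at least $-2M/\sqrt n\ge-1/2$. So the last iterate with $y\ge1/2$ is followed by one with $y\ge1/4$. From then on $t\le1$, and each step reduces $\ln y$ by at most $2M(\rho+2)/(n-1)$. ∎

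Freund's prescribed steps have $\theta\le1$. His exponent $1-t$ for $q=n+n^t$, $0\le t\le1/2$, is therefore exact for such steps, even if $z^*$ is supplied as the lower bound.

## 6. Concluding Remarks.

*Unrestricted Line Searches.* Theorem 5.1 covers any line search confined to $\theta\le M$ or to $x^+\le Mx$. That restriction is used only in (5.4), but the proof needs it. Very near a vertex of the polygon, the centering direction points away from the vertex, and a sufficiently long step along it can reach points that are not pressed. We do not know whether some other family of problems gives a comparable bound for arbitrary step lengths. For constant $\varepsilon$, the theorem does show that a method taking $O(n^{1/2-a})$ steps of the form (2.3), with $0<a<1/4$, must sometimes both exceed the Newton step and enlarge a variable by factors of order $n^{2a}$.

*The Range of Accuracies.* The example has $O(n)$ edges, and its bound stops growing at order $n$. Whether $\sqrt n\ln(1/\varepsilon)$ moderate steps can be necessary when $\ln(1/\varepsilon)$ is much larger than $\sqrt n$ is left open. The theorem also says nothing about primal-dual scaling or reweighted barriers.

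## Appendix

**Proposition A.1** (see [5, Proposition A.1]). If $\|d\|<1$, then
$$\sum_j\ln(1+d_j)\ge e^Td-\frac{\|d\|^2}{2(1-\|d\|)}.$$

**Proposition A.2.** Let $d\ne0$ be the projected gradient of $F$, or of $G(\cdot,s)$. Let $\varphi(\theta)$ be the value of that function at $X(e-\theta d)$, and let $\bar\theta=1/(1+\|d\|)$. Then $\varphi$ is strictly decreasing on $[0,\bar\theta]$, and
$$\varphi(\bar\theta)\le\varphi(0)-\|d\|+\ln(1+\|d\|).$$

*Proof.* We have $\varphi'(0)=-\|d\|^2$, and the term containing the gap is concave in $\theta$. Hence, for $\theta\|d\|<1$,
$$\varphi'(\theta)\le-\|d\|^2+\sum_j\frac{\theta d_j^2}{1-\theta d_j}\le-\|d\|^2+\frac{\theta\|d\|^2}{1-\theta\|d\|}.$$
The right side is negative for $\theta<\bar\theta$. Integrating it from $0$ to $\bar\theta$ gives the bound. ∎

## References

[1] Allamigeon, X., P. Benchimol, S. Gaubert, and M. Joswig. 2018. Log-barrier interior point methods are not strongly polynomial. **SIAM Journal on Applied Algebra and Geometry** 2, 140–178.

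[2] Bertsimas, D., and X. Luo. 1997. On the worst case complexity of potential reduction algorithms for linear programming. **Mathematical Programming** 77, 321–333.

[3] Deza, A., E. Nematollahi, and T. Terlaky. 2008. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. **Mathematical Programming** 113, 1–14.

[4] Deza, A., T. Terlaky, and Y. Zinchenko. 2008. Polytopes and arrangements: diameter and curvature. **Operations Research Letters** 36, 215–222.

[5] Freund, R.M. 1988. Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function. Sloan Working Paper 2048-88, M.I.T.

[6] Gonzaga, C.C. 1990. Polynomial affine algorithms for linear programming. **Mathematical Programming** 49, 7–21.

[7] Gonzaga, C.C. 1991. Search directions for interior linear-programming methods. **Algorithmica** 6, 153–181.

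[8] Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. **Combinatorica** 4, 373–395.

[9] Kaul, M., and L.A. Végh. 2026. Markov decision processes have exponential straight line complexity. arXiv:2612.34243.

[10] Mut, M., and T. Terlaky. 2014. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University.

[11] Nesterov, Yu., and M.J. Todd. 2002. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. **Foundations of Computational Mathematics** 2, 333–361.

[12] Powell, M.J.D. 1993. On the number of iterations of Karmarkar's algorithm for linear programming. **Mathematical Programming** 62, 153–197.

[13] Roos, C., and J.-Ph. Vial. 1992. A polynomial method of approximate centers for linear programming. **Mathematical Programming** 54, 295–305.

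[14] Todd, M.J., and Y. Ye. 1996. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. **Annals of Operations Research** 62, 233–252.

[15] Shaw, D., and D. Goldfarb. 1994. A path-following projective interior point method for linear programming. **SIAM Journal on Optimization** 4, 65–85.

[16] Ye, Y. 1991. An $O(n^3L)$ potential reduction algorithm for linear programming. **Mathematical Programming** 50, 239–258.

[17] Young, D. 1953. On Richardson's method for solving linear systems with positive definite matrices. **Journal of Mathematics and Physics** 32, 243–255.
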